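# Near-Optimal Communication Lower Bounds for Distributed Quadratic Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $N$ machines must exchange to minimise a sum of convex quadratics over $[0,1]^d$ within additive error $\varepsilon$. Let $\beta$ be the smoothness of the sum, let $\kappa$ bound the condition number of each summand, and put $R=\beta d/\varepsilon$. Alistarh and Korhonen proved a lower bound of $\Omega(Nd\log(R/N))$ for point-to-point protocols when $R=\Omega(N^2)$. We show that, once $R$ exceeds an absolute constant, every randomised protocol needs
$$\Omega\Bigl(Nd\log\Bigl(1+\frac RN\Bigr)+\frac{dk}{\log^6(2k)}\Bigr)\ \text{bits},\qquad k=\min\{d,\sqrt\kappa,\sqrt R\},$$
even if all messages are broadcast. The first term is optimal up to a constant for the inputs that Alistarh and Korhonen consider. The second is optimal up to powers of $\log R$ for any fixed number of machines. In particular, two machines need $d^{2-o(1)}$ bits to reach inverse polynomial accuracy. At such accuracy, this closes the gap between $d$ and $d^2$ left by Tsitsiklis and Luo in 1987, up to logarithmic factors. The proof turns a weak correlation between two random matrices into an eigenvalue count, and turns that count into a convex minimisation problem.

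## 1 Introduction

Distributed optimisation algorithms usually exchange many vectors before they produce a single one as their answer. Compression can shorten each message to nearly a constant number of bits per coordinate, but the number of messages still grows as the problem becomes ill-conditioned. Second-order methods avoid this growth by sending matrices instead. We ask whether every algorithm has to pay one of these two prices.

Each of $N$ nodes holds a function $f_i\colon[0,1]^d\to\mathbb R$. The nodes exchange binary messages, after which a coordinator must name a point $x\in[0,1]^d$ with
$$\sum_{i=1}^N f_i(x)\le\min_{y\in[0,1]^d}\sum_{i=1}^N f_i(y)+\varepsilon. \tag{1}$$
A randomised protocol must succeed with probability at least $2/3$ on every input. Local computation and the number of rounds are unrestricted.

Let $x^\circ$ be the centre of the cube. For $\beta_0>0$ and $\kappa\ge1$, the class $\mathcal Q_\kappa$ consists of the functions
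$$f(x)=(x-x^\circ)^TH(x-x^\circ)+g^T(x-x^\circ)+\text{const},\qquad \frac{\beta_0}{\kappa}I\preceq H\preceq\beta_0I,\quad \|g\|\le\beta_0\sqrt d.$$
Each of these classes contains the *spherical* quadratics $\beta_0\|x-x_0\|^2$ with $x_0\in[0,1]^d$. Throughout, we write
$$\beta=N\beta_0,\qquad R=\beta d/\varepsilon,\qquad k=\min\{d,\sqrt\kappa,\sqrt R\}.$$

Tsitsiklis and Luo [24] showed that two deterministic nodes need $\Omega(d\log R)$ bits. Alistarh and Korhonen [3] proved an $\Omega(Nd\log(R/N))$ bound for randomised point-to-point protocols, assuming $R=\Omega(N^2)$. Both proofs use spherical quadratics. Alistarh and Korhonen left open the tight bound for smaller $R$, the complexity under broadcast, and the dependence on $\kappa$.

The last question needs a different kind of argument. A solution to (1) can be written in $O(d\log R)$ bits, so counting possible solutions cannot give more than this for two nodes.

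### 1.1 Contribution

Our main result, Theorem 5, is the lower bound
$$\Omega\Bigl(Nd\log\Bigl(1+\frac RN\Bigr)+\frac{dk}{\log^6(2k)}\Bigr)$$
for inputs from $\mathcal Q_\kappa$. It holds for all $N\ge2$ and $R\ge2^{15}$, for randomised protocols, and under both point-to-point and broadcast communication.

The first term contains the main theorem of [3], removes its hypothesis $R=\Omega(N^2)$, and extends it to broadcast. For spherical quadratics, Theorems 5, 13 and 14 determine the complexity in both models:
$$\Theta\bigl(Nd\log(1+R/N)\bigr)\ \text{ with randomness},\qquad \Theta(Nd\log R)\ \text{ without}.$$

The second term is our principal contribution. To our knowledge, it is the first bound for unrestricted protocols in which the dimension is multiplied by a power of the condition number. An upper bound of $O(Ndk\log^2R)$ follows from standard methods (Theorem 15). For a fixed number of nodes, the complexity of (1) over $\mathcal Q_\kappa$ is therefore
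$$d\cdot\min\bigl\{d,\ \sqrt\kappa,\ \sqrt{\beta d/\varepsilon}\bigr\}$$
up to powers of $\log R$.

The proof of the second term has three steps.

1. Alice and Bob hold symmetric Gaussian $n\times n$ matrices that are either independent or have entrywise correlation $\rho\approx\sqrt{\log n}/n$. Telling the two cases apart costs $\Omega(\rho^{-2})$ bits [15].
2. The eigenvalues of such matrices fluctuate very little. The two cases are therefore separated by whether a shifted sum $X$ of the matrices has fewer or more than $r=\lfloor n/4\rfloor$ positive eigenvalues.
3. The negative eigenspace of $X$ meets a fixed $r$-dimensional subspace nontrivially in the first case, and not in the second. We express this by two positive semidefinite forms, one for each player, in $O(n\log^2n)$ variables. A problem with condition number $O(n^2\log^4n)$ detects the intersection.

### 1.2 Discussion

**Implications.** For a fixed number of nodes, the better of two familiar strategies is nearly optimal: run accelerated gradient descent with rounded gradients, or send the Hessians. No protocol solves all instances from $\mathcal Q_\kappa$ with $Nd\cdot\mathrm{polylog}(d,\kappa,R)$ bits. Thus the dependence on $\kappa$, which [3] suggested might be mild, is polynomial until the cost reaches about $d^2$.

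**Extensions.** The bounds pass to any class containing $\mathcal Q_\kappa$, such as smooth strongly convex functions. Corollary 12 treats Lipschitz convex functions. The proof of the second term also works unchanged when the minimum in (1) is taken over $\mathbb R^d$.

**Limitations.** We have not optimised the constants or the exponent $6$. The second term does not grow with $N$, so the bounds need not match when both $N$ and $\kappa$ are large. We also do not show that the term $d\sqrt\kappa$ must be multiplied by $\log R$.

## 2 Related work

**Table 1.** Lower bounds for (1). MP denotes message passing and BC denotes broadcast. A lower bound for BC also holds for MP.

| Inputs | Bound | Output | Model | Guarantee | Reference |
|---|---|---|---|---|---|
| spherical | $\Omega(d\log R)$ | all nodes | 2 nodes | det. | [24] |
| spherical | $\Omega(Nd\log R)$ | all nodes | MP | rand. | [11] |
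| spherical, $R=\Omega(N^2)$ | $\Omega(Nd\log(R/N))$ | coordinator | MP | rand. | [3] |
| spherical | $\Omega(Nd\log R)$ | coordinator, with value | MP | det. | [3] |
| spherical | $\Omega(Nd\log(1+R/N))$ | coordinator | BC | rand. | **§4.1** |
| spherical | $\Omega(Nd\log R)$ | coordinator | BC | det. | **§5** |
| $\mathcal Q_\kappa$ | $\Omega(dk/\log^6(2k))$ | coordinator | BC | rand. | **§4.2–4.5** |

**Optimisation lower bounds.** The closest work is [3, 24]; see Table 1. Bounds quadratic in $d$ were known in other settings. Arjevani and Shamir [4] prove one for a single round of communication. Vempala, Wang and Woodruff [25] prove $\Omega(d^2b)$ for solving linear systems with $b$-bit entries exactly. Such systems can be exponentially ill-conditioned, and the exact answer can itself be about $d^2b$ bits long. Work on rank over finite fields [22] and singularity of integer matrices [26] also concerns exact arithmetic. Our instances have polynomial condition number and answers of nearly linear length.

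Ghadiri et al. [14] prove a bound of order $Ndb$ for approximate regression, up to logarithms and under a restriction on rounds. Zhang, Wainwright and Jordan [27] study approximate counting of the eigenvalues of a distributed matrix above a threshold. At the accuracy they consider, randomised protocols need only nearly linear communication. Our reduction uses a much finer count.

**Statistical estimation lower bounds.** Braverman et al. [6] prove an $\Omega(Nd)$ broadcast bound for Gaussian mean estimation, a statistical counterpart of our first term at $R\approx N$. Our second term rests on an inequality of Hadar, Liu, Polyanskiy and Shayevitz [15] for estimating correlations, which strengthens the Gap-Hamming bound of Chakrabarti and Regev [8]. Mande and Shao [18] used Gap-Hamming for lower bounds on quantum-inspired linear algebra.

**Lower bounds on round and oracle complexity.** The factor $\sqrt\kappa$ is known to be necessary for the round complexity of structured algorithms [4] and for matrix-vector queries [12, 21]. These results restrict what a message can contain, so they do not bound bit complexity. Small eigenvalues of Wishart matrices and traces of inverses, which both appear in our proof, were used for query lower bounds in [7, 10].

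**Upper bounds.** For two nodes with Lipschitz convex functions, the centre-of-gravity protocol of [24] uses $O(d^2\log^2(d/\varepsilon))$ bits. Quantised gradient descent uses $O(Nd\kappa\log\kappa\log R)$ bits [3]. Quantised preconditioning [2] trades dependence on $\kappa$ for a $d^2$ term. For least squares with short entries, [14] achieves $Nd+d^2$ up to logarithmic factors. Our upper bounds only combine known tools: subsampling [3], stochastic rounding [23] and acceleration with inexact gradients [13].

**Sources of the construction.** The recursion in Section 4.3 implements a product of the kind Newman [19] used to approximate $|x|$ by rational functions. Converting the signature of a matrix into near-null vectors of a chain of its copies is the idea behind domain-wall fermions in lattice field theory [17, 9]. The test in Section 4.4 is a form of randomised trace estimation [16].

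## 3 Preliminaries and background

Logarithms are in base $2$, except for $\ln$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. All implied constants are absolute.

**Communication models.** In the *coordinator model* of [3], each node has a private channel to a coordinator that has no input, and all transmitted bits are counted.

A deterministic protocol in the *broadcast model* is a binary tree. At each internal vertex, a specified node announces a bit that depends on its input. Each leaf carries an output, and the cost is the depth of the tree. The inputs reaching a given leaf form a product set. A randomised protocol is a distribution over deterministic ones, and its cost is the maximum depth.

A coordinator protocol can be simulated by broadcast with constant-factor overhead. We therefore prove lower bounds for broadcast and upper bounds with a coordinator. We take protocols to be measurable. This can be arranged by rounding inputs to a finite net, which changes $\varepsilon$ by an arbitrarily small amount.

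**Communication complexity.** We use one result from this area.

**Theorem 1** ([15, Theorems 4 and 5; see equation (10)]). *Alice and Bob receive the first and second components of finitely many independent pairs of jointly Gaussian variables with mean $0$, variance $1$ and correlation $\rho$. Let $P^\rho$ be the law of the transcript of a fixed interactive protocol of cost $c$. Then $\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2c$.*

**Random matrices.** A *GOE matrix* is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centred Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. Its norm is at most $3$ with probability tending to $1$. Its eigenbasis can be taken Haar distributed and independent of its eigenvalues $\mu_1\ge\dots\ge\mu_n$. Define $\gamma_j$ by
$$\frac1{2\pi}\int_{\gamma_j}^2\sqrt{4-t^2}\,dt=\frac jn.$$

**Theorem 2** ([20, Theorem 5]). *If $j/n$ tends to a limit in $(0,1)$, then $n(\mu_j-\gamma_j)/\sqrt{\log n}$ converges in distribution to a centred Gaussian.*

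**Theorem 3** ([1, Theorem 1]). *There is a constant $C$ such that, for a GOE matrix $G$, every real $s$ and every $t\ge1$,*
$$\Pr\bigl[\|(G-sI)^{-1}\|_F\ge tn\bigr]\le C/t.$$
*Moreover, the expected number of eigenvalues of $G$ in any interval of length $h$ is at most $Cnh$.*

If $J$ is an $n'\times r$ matrix of independent standard Gaussians and $n'\ge r+2$, the formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|J^\dagger\|_F^2=\frac r{n'-r-1},\qquad\text{where } J^\dagger=(J^TJ)^{-1}J^T. \tag{2}$$

**Volumes and densities.** A ball of radius $\sqrt{d/R}$ in $\mathbb R^d$ has volume at most $(2\pi e/R)^{d/2}$. For a random vector $Y$, let $\mathsf m(Y)$ be the essential supremum of its density.

**Theorem 4** ([5]). *Independent random vectors $Y_1,\dots,Y_M$ in $\mathbb R^d$ with bounded densities satisfy*
$$\mathsf m(Y_1+\dots+Y_M)^{-2/d}\ge\frac1e\sum_{j=1}^M\mathsf m(Y_j)^{-2/d}.$$

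Finally, for spherical inputs with centres $x_1,\dots,x_N$ and mean $\bar x$, condition (1) is equivalent to $\|x-\bar x\|\le\sqrt{d/R}$.

## 4 Main lower bound

**Theorem 5.** *Let $N\ge2$, $d\ge1$, $\kappa\ge1$ and $R=\beta d/\varepsilon\ge2^{15}$, and put $k=\min\{d,\sqrt\kappa,\sqrt R\}$. In both the coordinator and broadcast models, every randomised protocol solving (1) for inputs from $\mathcal Q_\kappa$ has cost*
$$\Omega\Bigl(Nd\log\Bigl(1+\frac RN\Bigr)+\frac{dk}{\log^6(2k)}\Bigr).$$
*The first term is a lower bound already for spherical inputs.*

It suffices to prove each term separately. Section 4.1 proves the first, and Sections 4.2–4.5 prove the second.

### 4.1 Spherical inputs

Conditioned on a transcript, independent inputs remain independent, so the uncertainties about them accumulate in their mean.

**Lemma 6.** *For every integer $1\le M\le N$, a randomised broadcast protocol solving (1) for spherical inputs has cost*
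$$c\ge\frac{Md}2\log\frac R{2^{14}M}.$$

*Proof.* Divide the nodes into $M$ groups, each of size at least $\lfloor N/M\rfloor$. Group $j$ then contains a fraction $\omega_j\ge1/(2M)$ of the nodes. Give all its members the centre $Y_j$, where $Y_1,\dots,Y_M$ are independent and uniform in the cube. The mean is $\bar Y=\sum_j\omega_jY_j$. Fix the coins so that the protocol succeeds with probability at least $2/3$ on this distribution.

Each leaf corresponds to a product set $S_1\times\dots\times S_M$. Leaves of volume less than $2^{-c}/3$ have total probability at most $1/3$. Hence some leaf has volume at least $2^{-c}/3$ and conditional success probability at least $1/3$.

Condition on this leaf. The $Y_j$ are independent and uniform on the $S_j$. Theorem 4 and the arithmetic-geometric mean inequality give
$$\mathsf m(\bar Y)^{-2/d}\ge\frac1e\sum_j\omega_j^2\operatorname{vol}(S_j)^{2/d}\ge\frac1{4eM}\Bigl(\frac{2^{-c}}3\Bigr)^{2/(Md)}\ge\frac{2^{-2c/(Md)}}{36eM}.$$
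Success requires $\bar Y$ to lie in a fixed ball of radius $\sqrt{d/R}$, so $1/3\le\mathsf m(\bar Y)(2\pi e/R)^{d/2}$. This gives $\mathsf m(\bar Y)^{-2/d}\le18\pi e/R$. Together, the two estimates yield $2^{2c/(Md)}\ge R/(648\pi e^2M)$, and $648\pi e^2<2^{14}$. ∎

Take $M=\min\{N,\lfloor R/2^{15}\rfloor\}$. If $M=N$, then $R/N\ge2^{15}$ and the lemma gives $\Omega(Nd\log(1+R/N))$. Otherwise it gives $c\ge Md/2=\Omega(Rd)$, which suffices because $N\log(1+R/N)=O(R)$. This proves the first term of Theorem 5.

### 4.2 Correlations and eigenvalue counts

Fix $\delta=10^{-3}$. In Sections 4.2–4.5, $n$ is larger than a suitable absolute constant, and
$$r=\lfloor n/4\rfloor,\qquad\rho=C_0\frac{\sqrt{\log n}}n,$$
where the constant $C_0$ is chosen in Lemma 8.

A pair $(G,G')$ of GOE matrices *encodes* the bit $\theta$ if $G'=\theta\rho\,G+\sqrt{1-\theta\rho^2}\,G''$ for a GOE matrix $G''$ independent of $G$. We first show that decoding many such bits is expensive, even when a constant fraction of errors is allowed.

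**Lemma 7.** *Let $\theta$ be uniform in $\{0,1\}^m$. Given $\theta$, let $(G_j,G'_j)$ be independent pairs encoding the bits $\theta_j$. Alice receives the $G_j$ and Bob the $G'_j$. Suppose a randomised protocol of cost $c$ outputs, with probability at least $1/2$, a string within Hamming distance $m/5$ of $\theta$. Then $\rho^2c\ge m/8-1$.*

*Proof.* By averaging, we may fix the coins. Let $\Pi$ be the transcript and $P_\theta$ its law given $\theta$. In particular, $P_0$ is its law when all the matrices are independent.

For fixed $\theta$, the pairs with $\theta_j=0$ have the same distribution under $\theta$ as under $0$. Condition on these pairs and apply Theorem 1 to the rescaled entries of the others. Joint convexity of divergence then gives $\mathrm{KL}(P_\theta\|P_0)\le\rho^2c$. Therefore
$$I(\theta;\Pi)\le\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_0)\le\rho^2c.$$

A Hamming ball of radius $m/5$ has at most $2^{3m/4}$ points. By conditioning on whether the output is successful, we see that the entropy of $\theta$ given $\Pi$ is at most $1+\frac12\cdot\frac{3m}4+\frac12m$. Hence $I(\theta;\Pi)\ge m/8-1$. ∎

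For a single pair $(G,G')$, define
$$\tau=\sqrt2\,\gamma_r(1+\rho/4),\qquad A=G/8,\qquad B=(G'-\tau I)/8,\qquad X=A+B.$$
For large $n$ we have $1/2<\gamma_r<1$ and $\tau<2$. Let $n_+$ be the number of positive eigenvalues of $X$.

**Lemma 8.** *There are constants $C_0,C_1$ such that, for either value of the encoded bit $\theta$, the following hold together with probability at least $1-4\delta$:*

1. *$\|A\|,\|B\|,\|X\|\le1$;*
2. *$n_+\le r-1$ if $\theta=0$, and $n_+\ge r+2$ if $\theta=1$;*
3. *$\|X^{-1}\|_F\le C_1n$ and $\operatorname{tr}|X|^{-1}\le C_1n\log n$.*

*Proof.* Item 1 holds whenever $\|G\|,\|G'\|\le3$, so it fails with probability at most $\delta$.

We have $G+G'=\sqrt{2(1+\theta\rho)}\,\tilde G$ for a GOE matrix $\tilde G$. Let $\mu_j$ be the eigenvalues of $\tilde G$. Since $\gamma_r-\gamma_{r+2}=O(1/n)$, Theorem 2 lets us choose $C_0$ so that, with probability at least $1-\delta$,
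$$\gamma_r(1-\rho/10)\le\mu_{r+2}\le\mu_r\le\gamma_r(1+\rho/10).$$
If $\theta=0$, this gives $\sqrt2\mu_r<\tau$, so $n_+\le r-1$. If $\theta=1$, it gives $\sqrt{2(1+\rho)}\,\mu_{r+2}>\tau$, because $\sqrt{1+\rho}\,(1-\rho/10)>1+\rho/4$ for small $\rho>0$. This proves item 2.

By Theorem 3, there is a constant $C'$ such that $\|X^{-1}\|_F\le C'n$ with probability at least $1-\delta$. In that event, every eigenvalue of $X$ satisfies $|\lambda|\ge1/(C'n)$. The same theorem bounds the mean eigenvalue density of $X$ by $O(n)$. The sum of $1/|\lambda|$ over eigenvalues with $1/(C'n)\le|\lambda|\le1$ thus has expectation $O(n\log n)$. Markov's inequality, with failure probability $\delta$, completes item 3. ∎

### 4.3 From an eigenvalue count to a convex form

Put $p=\lceil2\log n\rceil$ and $L=p^2$. Let $s_1,\dots,s_L$ list each of the numbers $1,2^{-1},\dots,2^{-(p-1)}$ exactly $p$ times, so that $\sum_ts_t\le2p$. Let $E\subseteq\mathbb R^n$ be the span of the first $r$ coordinate vectors. Our variables are
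$$z=(v_0,w_1,\dots,w_L,u_1,\dots,u_L)\in E\times(\mathbb R^n)^{2L}\cong\mathbb R^D,\qquad D=r+2nL.$$
Define vectors $v_1,\dots,v_L$, which are linear in $z$ and do not depend on the inputs, by
$$v_t=\sqrt{2s_t}\,w_t-v_{t-1}.$$
The forms of Alice and Bob are
$$q_A(z)=\|v_L\|^2+\sum_{t=1}^L\bigl\|(s_tI-A)w_t-\sqrt{2s_t}\,v_{t-1}-u_t\bigr\|^2,\qquad q_B(z)=\sum_{t=1}^L\|u_t-Bw_t\|^2.$$
Write $q(z)=q_A(z)+q_B(z)=z^TQz$ with $Q$ symmetric.

When both sums vanish, we have $(s_tI-X)v_t=(s_tI+X)v_{t-1}$. This recursion shrinks components with negative eigenvalue and expands those with positive eigenvalue. The term $\|v_L\|^2$ therefore asks for a vector $v_0\in E$ in the negative eigenspace of $X$.

Let $V_+$ and $V_-$ be the positive and negative eigenspaces of $X$. Write $X_\pm$ for the restrictions of $X$ to them, and $v^\pm$ for the components of a vector $v$.

**Lemma 9.** *Let $A,B$ be symmetric matrices of norm at most $1$.*

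1. *Both $q_A(z)$ and $q_B(z)$ lie in $[0,\,80p^2\|z\|^2]$.*

*Suppose also that every eigenvalue of $X=A+B$ satisfies $n^{-2}\le|\lambda|\le1$.*

2. *If $n_+<r$, then $\lambda_{\min}(Q)\le n^{-6}$.*
3. *Suppose a linear map $T\colon V_+\to V_-$ satisfies $v^-=Tv^+$ for all $v\in E$, and put $W=|X_-|^{-1/2}\,T\,X_+^{-1/2}$. Then $Q\succ0$ and*
$$\operatorname{tr}Q^{-1}\le6(L+1)\|X^{-1}\|_F^2+12\|W\|_F^2+2D.$$

*Proof.* Let $w$ and $u$ denote the concatenations of the $w_t$ and the $u_t$.

*Item 1.* By Cauchy–Schwarz, $\|v_t\|^2\le(1+\sum_j2s_j)\|z\|^2\le5p\|z\|^2$. Thus
$$q_A(z)\le5p\|z\|^2+3\bigl(4\|w\|^2+4p\cdot5p\|z\|^2+\|u\|^2\bigr)\le80p^2\|z\|^2.$$
Also $q_B(z)\le2\|z\|^2$.

*Item 2.* Since $\dim V_-+\dim E>n$, there is a unit vector $v_0\in E\cap V_-$. Working inside $V_-$, set recursively
$$w_t=\sqrt{2s_t}\,(s_tI-X_-)^{-1}v_{t-1},$$
and let $u_t=Bw_t$. Both sums in $q$ vanish, and $v_t=(s_tI+X_-)(s_tI-X_-)^{-1}v_{t-1}$.

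For an eigenvalue $\lambda<0$, each factor $(s_t-|\lambda|)/(s_t+|\lambda|)$ has absolute value at most $1$. At least $p$ indices satisfy $s_t/2\le|\lambda|\le s_t$, and for these the factor lies in $[0,1/3]$. Hence $q(z)=\|v_L\|^2\le9^{-p}\le n^{-6}$, while $\|z\|\ge1$.

*Item 3.* Let $z$ be arbitrary. The $t$-th residuals of the two players add up to
$$e_t=(s_tI-X)w_t-\sqrt{2s_t}\,v_{t-1}.$$
Consequently $y=(v_L,e_1,\dots,e_L)$ satisfies $\|y\|^2\le2q(z)$. The definition of $v_t$ gives
$$v_t+v_{t-1}=\sqrt{2s_t}\,w_t,\qquad\sqrt{s_t/2}\,(v_t-v_{t-1})=Xw_t+e_t. \tag{3}$$

Fix an orthonormal eigenbasis of $X$, with eigenvalues $\lambda_a$. Let $v_t(a)$ be the $a$-th coordinate of $v_t$ in this basis. Let $w(a),e(a)\in\mathbb R^L$ collect the $a$-th coordinates of the $w_t$ and the $e_t$, and put $y(a)=(v_L(a),e(a))\in\mathbb R^{L+1}$. Multiplying the two equations in (3) coordinatewise and summing over $t$ gives
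$$v_L(a)^2-v_0(a)^2=2\lambda_a\|w(a)\|^2+2\langle w(a),e(a)\rangle.$$
We bound the last term by $2|\langle w(a),e(a)\rangle|\le|\lambda_a|\|w(a)\|^2+\|e(a)\|^2/|\lambda_a|$. Since $|\lambda_a|\le1$, it follows that
$$\lambda_av_0(a)^2+\lambda_a^2\|w(a)\|^2\le\|y(a)\|^2\qquad\text{if }\lambda_a>0, \tag{4}$$
$$\|w(a)\|^2\le\frac{v_0(a)^2}{|\lambda_a|}+\frac{\|y(a)\|^2}{\lambda_a^2}\qquad\text{if }\lambda_a<0. \tag{5}$$

Put $\psi=X_+^{1/2}v_0^+$. By (4), $\|\psi\|^2\le\|y\|^2\le2q(z)$. Since $v_0^-=Tv_0^+$, we also have
$$\sum_{a:\lambda_a<0}\frac{v_0(a)^2}{|\lambda_a|}=\|W\psi\|^2.$$
Divide (4) by $\lambda_a^2$, add $v_0(a)^2\le v_0(a)^2/|\lambda_a|$ to (5), and sum over all $a$. This yields
$$\|v_0\|^2+\|w\|^2\le\sum_a\frac{\|y(a)\|^2}{\lambda_a^2}+2\|W\psi\|^2.$$
As $\|u\|^2\le2\|w\|^2+2q(z)$, we conclude that
$$\|z\|^2\le3\sum_a\frac{\|y(a)\|^2}{\lambda_a^2}+6\|W\psi\|^2+2q(z). \tag{6}$$
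The right side vanishes when $q(z)=0$, so $Q\succ0$.

Now let $z$ be a centred Gaussian vector with covariance $Q^{-1}$. Then $\mathbb E\|z\|^2=\operatorname{tr}Q^{-1}$ and $\mathbb E\,q(z)=D$. If a linear map $\Lambda$ satisfies $\|\Lambda z\|^2\le2q(z)$ for all $z$, then $\|\Lambda Q^{-1/2}\|^2\le2$, so $\Lambda z$ has covariance at most $2I$. This applies to both $y$ and $\psi$. Hence $\mathbb E\|y(a)\|^2\le2(L+1)$ and $\mathbb E\|W\psi\|^2\le2\|W\|_F^2$. Taking expectations in (6) proves the claim. ∎

We now apply this lemma to the random matrices of Section 4.2. From here on, a player whose matrix $A$ or $B$ has norm greater than $1$ uses the zero matrix when building their form. Thus Lemma 9(1) always applies, and nothing changes on the event of Lemma 8.

**Lemma 10.** *There is a constant $C_2$ such that, for either value of $\theta$, with probability at least $1-5\delta$:*

- *if $\theta=0$, then $\lambda_{\min}(Q)\le n^{-6}$;*
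- *if $\theta=1$, then $Q\succ0$ and $\operatorname{tr}Q^{-1}\le C_2n^2\log^2n$.*

*Proof.* On the event of Lemma 8, all eigenvalues of $X$ satisfy $n^{-2}\le1/(C_1n)\le|\lambda|\le1$. The case $\theta=0$ follows from Lemma 9(2).

Let $\theta=1$. Condition only on the eigenvalues of $X$, and suppose they satisfy items 2 and 3 of Lemma 8. The eigenbasis is Haar distributed, so in its coordinates $E$ is a uniformly random $r$-dimensional subspace. We may realise $E$ as the column span of an $n\times r$ standard Gaussian matrix $J$. Split the rows of $J$ into $J_+$ and $J_-$ by the sign of the eigenvalue. Almost surely $J_+$ has full column rank, and then $T=J_-J_+^\dagger$ satisfies $v^-=Tv^+$ on $E$.

The blocks $J_+$ and $J_-$ are independent, and the $n_+$ columns of $J_+^\dagger$ are identically distributed. By (2) and $n_+\ge r+2$,
$$\begin{aligned}\mathbb E\|W\|_F^2&=\operatorname{tr}|X_-|^{-1}\cdot\mathbb E\|J_+^\dagger X_+^{-1/2}\|_F^2\\&=\operatorname{tr}|X_-|^{-1}\cdot\operatorname{tr}X_+^{-1}\cdot\frac r{n_+(n_+-r-1)}\ \le\ (C_1n\log n)^2.\end{aligned}$$
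So $\|W\|_F^2\le(C_1n\log n)^2/\delta$ except with probability $\delta$. Take a union bound with Lemma 8 and apply Lemma 9(3), using $L=O(\log^2n)$ and $D=O(n\log^2n)$. ∎

### 4.4 Reading the bit from an approximate minimiser

Let $U$ be a Haar-distributed orthogonal $D\times D$ matrix, drawn from the public coins. Set
$$K=\frac{64C_2}\delta\,n^2\log^2n,\qquad\ell=\frac2\delta\sqrt{\frac{\ln D}D},\qquad\Gamma=81p^2K.$$
Alice forms
$$\Phi_A(z)=Kq_A(U^Tz)+\frac{\delta^2}2\|z\|^2-2\langle\mathbf 1,z\rangle,$$
and Bob forms $\Phi_B$ from $q_B$ in the same way. By Lemma 9(1), the quadratic part of each has all its eigenvalues in $[\delta^2/2,\Gamma]$.

Let $\Phi=\Phi_A+\Phi_B$. Call $z$ *good* if $\Phi(z)\le1+\min_{[-\ell,\ell]^D}\Phi$. We *decode* $z$ as $0$ if $\langle\mathbf 1,z\rangle\ge1/4$, and as $1$ otherwise.

**Lemma 11.** *For either value of $\theta$, with probability at least $0.99$ over $(G,G',U)$, every good point decodes to $\theta$.*

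*Proof.* Fix matrices for which the conclusion of Lemma 10 holds. They are independent of $U$.

Let $\theta=0$, and let $z_0$ be the image under $U$ of a unit eigenvector for $\lambda_{\min}(Q)$. Then $z_0$ is uniform on the unit sphere. As $D$ grows, $\langle\mathbf 1,z_0\rangle$ tends in distribution to a standard Gaussian. Thus $|\langle\mathbf 1,z_0\rangle|\ge\delta$ with probability at least $1-\delta$. The spherical cap bound gives
$$\Pr\bigl[\|z_0\|_\infty>2\sqrt{\ln D/D}\bigr]\le2D\cdot D^{-2}\le\delta.$$
Outside these two failure events, $z_1=z_0/\langle\mathbf 1,z_0\rangle$ lies in $[-\ell,\ell]^D$, and
$$\Phi(z_1)\le Kn^{-6}\delta^{-2}+1-4\le-2.$$
Every good $z$ therefore has $-4\langle\mathbf 1,z\rangle\le\Phi(z)\le-1$, and decodes to $0$.

Let $\theta=1$. The vector $U^T\mathbf 1$ has second moment matrix $I$, so $\mathbb E[\mathbf 1^TUQ^{-1}U^T\mathbf 1]=\operatorname{tr}Q^{-1}$. By Markov's inequality, $\mathbf 1^TUQ^{-1}U^T\mathbf 1\le K/64$ with probability at least $1-\delta$. Cauchy–Schwarz then gives $64\langle\mathbf 1,z\rangle^2\le Kq(U^Tz)$ for all $z$. If $z$ is good and $\sigma=\langle\mathbf 1,z\rangle$, we obtain
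$$64\sigma^2-4\sigma\le\Phi(z)\le1+\Phi(0)=1.$$
The left side is at least $3$ when $\sigma\ge1/4$, so $z$ decodes to $1$.

In both cases the total failure probability is at most $7\delta<0.01$. ∎

### 4.5 Completing the reduction

*Proof of Theorem 5.* The first term was proved in Section 4.1. It is $\Omega(d)$, which covers the second term when $k$ is bounded. We may therefore assume that $k$ exceeds a large constant. Set
$$n=\lfloor k/\log^3k\rfloor,\qquad m=\lfloor d/D\rfloor.$$
Then
$$D=O(k/\log k),\qquad\Gamma=O(k^2/\log^2k),\qquad\ell^2D\Gamma=O(k^2/\log k).$$
Recall that $d\ge k$ and $\kappa,R\ge k^2$. Also $\ell\ge D^{-1/2}$ and $\Gamma\ge n^2$. For large $k$ we thus have
$$m\ge16,\qquad d\le2mD,\qquad\kappa\ge4\Gamma/\delta^2,\qquad R\ge240\,\ell^2D\Gamma,\qquad\ell\Gamma\ge1. \tag{7}$$

Suppose a broadcast protocol of cost $c$ solves (1) for $\mathcal Q_\kappa$. We use it to solve the problem of Lemma 7.

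*The inputs.* From the $j$-th pair of matrices and an independent public rotation, the players build $\Phi_{A,j}$ and $\Phi_{B,j}$, with sum $\Phi_j$. Split $x-x^\circ$ into $m$ blocks $\xi_1,\dots,\xi_m$ of length $D$ and a remainder $\xi'$. Put $z_j=2\ell\xi_j$, which ranges over $[-\ell,\ell]^D$. Alice defines
$$f_A(x)=\frac{\beta_0}{4\ell^2\Gamma}\sum_{j=1}^m\Phi_{A,j}(z_j)+\beta_0\|\xi'\|^2,$$
and Bob defines $f_B$ likewise. Alice simulates $\lfloor N/2\rfloor$ nodes with input $f_A$. Bob simulates the other $\lceil N/2\rceil$ nodes, each with input $f_B$ multiplied by $\lfloor N/2\rfloor/\lceil N/2\rceil\in[1/2,1]$.

The quadratic part of every input has eigenvalues in $[\beta_0\delta^2/(4\Gamma),\beta_0]$. Each coordinate of its gradient at $x^\circ$ has absolute value at most $\beta_0/(\ell\Gamma)$. By (7), all inputs belong to $\mathcal Q_\kappa$. Their sum is $\lfloor N/2\rfloor(f_A+f_B)$, and the simulation costs $c$ bits.

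*Decoding.* Both the objective and the cube split over the blocks. If the output satisfies (1), then $\lfloor N/2\rfloor\ge N/3$ and (7) give
$$\sum_{j=1}^m\bigl(\Phi_j(z_j)-\min\Phi_j\bigr)\le\frac{12\ell^2\Gamma\varepsilon}\beta=\frac{12\ell^2\Gamma d}R\le\frac{24\ell^2D\Gamma}R\,m\le\frac m{10}.$$
So at most $m/10$ of the points $z_j$ are not good.

The expected number of blocks for which the conclusion of Lemma 11 fails is at most $m/100$. With probability at least $9/10$, there are at most $m/10$ such blocks. Decoding each $z_j$ therefore gives a string within Hamming distance $m/5$ of $\theta$, with probability at least $2/3-1/10>1/2$.

*The cost.* By Lemma 7 and $m\ge16$,
$$c\ge\frac m{16\rho^2}=\Omega\Bigl(\frac d{n\log^2n}\cdot\frac{n^2}{\log n}\Bigr)=\Omega\Bigl(\frac{dn}{\log^3n}\Bigr)=\Omega\Bigl(\frac{dk}{\log^6k}\Bigr).\qquad∎$$

For large $k$, this reduction also applies when a single node computes the output from the transcript and its own input. The player simulating that node announces the decoded string, which adds only $m=o(m/\rho^2)$ bits. We obtain the following consequence in the setting of Tsitsiklis and Luo.

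**Corollary 12.** *Two nodes hold convex functions on $[0,1]^d$ that are $1$-Lipschitz in the maximum norm. For large $d$ and $\varepsilon\le d^{-2}$, every randomised protocol in which one of them outputs a solution to (1) uses $\Omega(d^2/\log^6d)$ bits. This holds even for quadratics with condition number at most $d^2$.*

*Proof.* Take $\beta_0=1/(2d)$ and $\kappa=d^2$. On the cube, each $f\in\mathcal Q_\kappa$ has $\|\nabla f\|\le2\beta_0\sqrt d$, and hence $\|\nabla f\|_1\le1$. Since $R=1/\varepsilon\ge d^2$, we have $k=d$. ∎

When $1/\varepsilon$ is polynomial in $d$, the protocol of [24] uses $O(d^2\log^2d)$ bits, so the exponent $2$ is optimal.

## 5 Deterministic lower bound

The deterministic bound in [3] requires the coordinator to report the objective value as well as a minimiser. This requirement can be dropped.

**Theorem 13.** *Every deterministic broadcast protocol solving (1) for spherical inputs has cost at least $\frac{Nd}2\log\frac R{2\pi e}$.*

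*Proof.* If the cost is $c$, some leaf corresponds to a product set $S_1\times\dots\times S_N$ of centres with volume at least $2^{-c}$. Its output is correct for every choice of centres from these sets. Thus $\frac1N(S_1+\dots+S_N)$ lies in a closed ball of radius $\sqrt{d/R}$, and this remains true if we replace each $S_i$ by its closure. The Brunn–Minkowski and arithmetic-geometric mean inequalities give
$$\sqrt{2\pi e/R}\ \ge\ \frac1N\sum_{i=1}^N\operatorname{vol}(S_i)^{1/d}\ \ge\ 2^{-c/(Nd)}.\qquad∎$$

## 6 Upper bounds

We now check how close the lower bounds are to optimal. Both theorems are for the coordinator model and assume $R\ge2$.

**Theorem 14.** *For spherical inputs, (1) can be solved with $O(Nd\log R)$ bits deterministically, and with $O(Nd\log(1+R/N))$ bits using randomness.*

*Proof.* For the deterministic protocol, each node rounds every coordinate of its centre within error $R^{-1/2}$. The coordinator averages the results.

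For the randomised protocol, first let $R>N$ and $h=\lceil\sqrt{R/N}\rceil$. Each node independently rounds each coordinate to an adjacent multiple of $1/h$, without bias. The average $x$ of the rounded centres satisfies
$$\mathbb E\|x-\bar x\|^2\le\frac d{4h^2N}\le\frac d{4R}.$$
The cost is $O(Nd\log(h+1))$.

If $R\le N$, the coordinator samples $\lceil R\rceil$ nodes with replacement. For each sample, the node returns a fresh random vector in $\{0,1\}^d$ whose expectation is its centre. The average again satisfies $\mathbb E\|x-\bar x\|^2\le d/(4R)$. The cost is $O(Rd)=O(Nd\log(1+R/N))$.

In both cases, Markov's inequality bounds the failure probability by $1/4$. ∎

**Theorem 15.** *For inputs from $\mathcal Q_\kappa$, (1) can be solved deterministically with $O(Ndk\log^2R)$ bits.*

*Proof.* We give one protocol for each term in the definition of $k$. We use the fact that the unit ball of an $h$-dimensional normed space has an $\eta$-net with at most $(3/\eta)^h$ points for $\eta\le1$. Let $F=\sum_if_i$, with minimiser $x^*$ in the cube.

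*The term $d$.* Each node sends its matrix $H$ within operator norm $\beta_0/(4R)$, and its vector $g$ within distance $\beta_0\sqrt d/(4R)$. This takes $O(Nd^2\log R)$ bits. The coordinator then knows $F$, up to an additive constant, within $\varepsilon/2$ on the whole cube. It outputs a minimiser of this approximation.

*The term $\sqrt R$.* The gradient of $F$ is $2\beta$-Lipschitz, and the cube has diameter $\sqrt d$. Run the fast gradient method of Devolder, Glineur and Nesterov [13] from $x^{(0)}$, with gradient errors of norm at most $\Delta$. After $t$ queries in the cube, it returns a point $x$ with
$$F(x)-F(x^*)=O\bigl(\beta\|x^{(0)}-x^*\|^2/t^2+t\Delta\sqrt d\bigr). \tag{8}$$
Suitable choices $t=O(\sqrt R)$ and $\Delta=\Theta(\varepsilon/(t\sqrt d))$ make this at most $\varepsilon$.

To answer a query, each node sends its gradient within $\Delta/(2N)$, and the coordinator returns the sum within $\Delta/2$. All nodes then perform the same update. Local gradients have norm at most $2\beta_0\sqrt d$, so each message has $O(d\log R)$ bits. The total is $O(Nd\sqrt R\log R)$.

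*The term $\sqrt\kappa$.* We may assume $\kappa\le R$. Strong convexity gives $\beta\|x^{(0)}-x^*\|^2\le\kappa\,(F(x^{(0)})-F(x^*))$. By (8), with $t=O(\sqrt\kappa)$ and $\Delta$ as above, one run reduces an error $\mathcal E$ to at most $\mathcal E/2+\varepsilon/4$. The initial error is $O(\beta d)$, so $O(\log R)$ restarts suffice. The total is $O(Nd\sqrt\kappa\log^2R)$. ∎

## 7 Discussion and future work

The bit complexity of minimising spherical quadratics is now known up to constants, for any number of nodes and in both communication models. For general quadratics and a fixed number of nodes, it is known up to powers of $\log R$.

The main remaining question is the joint dependence on $N$ and $\kappa$. Our conditioning argument divides the nodes into just two groups, so it cannot charge for reaching many nodes repeatedly. The least-squares protocols of [14] indicate that the second term of Theorem 5 cannot simply be multiplied by $N$.

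A second question concerns very high accuracy. Corollary 12 does not improve as $\varepsilon$ falls below $d^{-2}$, and we do not know whether general convex functions require $\Omega(d^2\log(1/\varepsilon))$ bits.
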